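# The Possible Limit Sets of SUMT Trajectories in Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal and dual trajectories of the logarithmic barrier method (SUMT) may miss the analytic centers of the optimality regions, and may fail to converge. We determine what they can do instead. We consider differentiable convex programs on $R^n$ with a Slater point, a nonempty bounded optimality region, and unique barrier minimizers. Two "defects" $\alpha(x)$ and $\beta(u)$ measure how far primal and dual solutions are from being analytic centers. The number of constraints for which strict complementarity fails is denoted by $d$ and assumed positive.

Fix a problem of class $C^\tau$, $1\le\tau\le2$. Consider all $C^\tau$ problems with the same optimality region and the same function values and gradients on it. Their primal-dual limit sets are exactly the compact connected sets on which $\alpha+\beta\le d$ and which contain a point with $\beta\le d/\tau$.

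For $C^\infty$ problems a discrete restriction appears. A limit must satisfy $\beta\le s\le d-\alpha$ for an "admissible" sum $s$ of $d$ numbers from $\{0,\frac12,\frac14,\frac16,\dots\}$. Every pair satisfying this, with the second inequality strict, occurs as a limit.

**Keywords:** analytic center, barrier function, central path, convex programming, degeneracy, limit set, strict complementarity, SUMT.

## 1. Introduction

Let $f$ be convex and $g_1,\dots,g_m$ concave, all differentiable on $R^n$. We study the problem

$$(1.1)\qquad \text{Minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge0,\quad i=1,\dots,m.$$

Its optimal value is $t^*$, its optimality region is $X^*$, and its barrier perturbations are
$$L(x,r)=f(x)-r\sum_{i=1}^m\ln g_i(x),\qquad r>0 .$$
Throughout, the word "problem" includes the following assumptions.

(1.2) *The region $X^*$ is nonempty and bounded, some point satisfies all constraints strictly, and each $L(\cdot,r)$ has only one minimizer $x(r)$.*

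The existence of minimizers follows from the first two assumptions [4]. The "primal trajectory" $x(r)$ and the "dual trajectory" $u_i(r)=r/g_i[x(r)]$ satisfy

$$(1.3)\qquad \nabla f[x(r)]=\sum_{i=1}^m u_i(r)\nabla g_i[x(r)].$$

Let $U^*$ be the polytope of KKT multiplier vectors, which is the same at all optimal solutions. The pair $[x(r),u(r)]$ is continuous in $r$, remains bounded as $r\to0$, and accumulates only in $X^*\times U^*$ [4], [9]. Its accumulation points therefore form a "continuum", that is, a nonempty compact connected set. We call it the *"limit set"* of the problem.

The constraints fall into three classes:
$$N=\{i: g_i\not\equiv0\text{ on }X^*\},\qquad M=\{i:u_i\not\equiv0\text{ on }U^*\},\qquad D=\text{the remaining indices}.$$
Put $d=|D|$, so that $d=0$ means strict complementarity. The primal "analytic centers" maximize
$$b(x)=\sum_{i\in N}\ln g_i(x)$$
over $X^*$. The dual analytic center $u^*$ maximizes $\sum_{i\in M}\ln u_i$ over $U^*$.

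In linear programming both trajectories converge to these centers (Megiddo [11], Adler and Monteiro [1]). McCormick and Witzgall [9] asked whether limits exist for convex problems and how they can be described. They identified the primal limit with the analytic center under their rank-integrity condition. For convergent primal trajectories they did the same for the dual limit, if the constraints are linear or the primal error is $O(r)$. They also showed by examples that both identifications can fail.

Other sufficient conditions are known. Strict complementarity leads to analytic centers, a result that goes back to McLinden [10]. Convergence for analytic data is studied by Monteiro and Zhou [12] and by Graña Drummond and Peterzil [7]. Isolated minimizers under second order conditions are treated by Wright and Orban [14] and by Grossmann, Klatte and Kummer [8]. On the negative side, Gilbert, Gonzaga and Karas [5] found oscillating trajectories with $C^\infty$ data, and Bolte and Pauwels [3] found a divergent path for a Legendre function on a square.

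These results give either hypotheses for good behavior or individual counterexamples. Our aim is to describe all behavior that can occur. We measure the failure of a point to be an analytic center by the *"defects"*

$$(1.4)\qquad \alpha(x)=\max_{x'\in X^*}\nabla b(x)^T(x'-x),\qquad \beta(u)=\max_{u'\in U^*}\sum_{i\in M}\frac{u_i'-u_i}{u_i}.$$

They are defined and continuous where $g_N(x)>0$ and $u_M>0$. On $X^*$ and $U^*$ they are nonnegative, and they vanish exactly at the analytic centers. Put

$$(1.5)\qquad \Omega=\{(x,u)\in X^*\times U^*:\ g_N(x)>0,\ u_M>0,\ \alpha(x)+\beta(u)\le d\}.$$

Two problems of the same size are *"equivalent"* if they have the same optimality region and their corresponding functions agree on it in value and gradient. Equivalent problems share $U^*$, $N$, $M$, $D$, the analytic centers, and $\Omega$. For noninteger $\tau$, "class $C^\tau$" has the usual local Hölder meaning.

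Let a problem with $d\ge1$ be given. We prove the following.

* **Theorem 1.** If the problem is of class $C^\tau$, $1\le\tau\le2$, then the limit sets of the equivalent $C^\tau$ problems are exactly the continua in $\Omega$ that contain a point with $\beta\le d/\tau$.
* **Theorem 2.** If the problem is of class $C^\infty$, then the limit of an equivalent $C^\infty$ problem, when it exists, satisfies $\beta\le s\le d-\alpha$ for some $s$ in an explicit countable set. Conversely, $\beta\le s<d-\alpha$ suffices for a pair to be such a limit.

Thus each failure of strict complementarity supplies one unit of defect, to be shared between the primal and the dual trajectory. With Lipschitz gradients, a dual limit can take at most half of the total. With $C^\infty$ data, only certain divisions are possible.

The inequality $\alpha+\beta\le d$ is a gradient form of the monotonicity inequality behind McLinden's theorem. Our contribution consists of the further restrictions caused by smoothness and of the converse statements.

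Section 2 derives the necessary conditions for Theorem 1, and Section 3 gives examples. Sections 4 and 5 construct problems with prescribed limit sets. Sections 6 and 7 treat $C^\infty$ problems.

## 2. Defects Along the Trajectories

By averaging, choose $x^\circ\in X^*$ with $g_N(x^\circ)>0$ and $u^\circ\in U^*$ with $u^\circ_M>0$. Put $Z=M\cup D$ and
$$\ell_0(x)=\nabla f(x^\circ)^T(x-x^\circ),\qquad \ell_i(x)=\nabla g_i(x^\circ)^T(x-x^\circ),\quad i\in Z.$$
These functions vanish on $X^*$. Every point of $X^*$ therefore minimizes the nonnegative functions $f-t^*-\ell_0$ and $\ell_i-g_i$. Hence $\nabla f$ and $\nabla g_i$, $i\in Z$, are constant on $X^*$, and we write these constant vectors without an argument. Then
$$U^*=\Big\{u\ge0:\ u_i=0\text{ for }i\notin M,\ \sum_{i\in M}u_i\nabla g_i=\nabla f\Big\}.$$

We fix directions $h^\circ$ and $h$ with

$$(2.1)\qquad \nabla g_i^Th^\circ>0\ \ (i\in Z),\qquad \nabla g_i^Th=0\ \ (i\in M),\qquad \nabla g_j^Th>0\ \ (j\in D).$$

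The first points from $x^\circ$ to a Slater point. For the second, consider the linear program of minimizing $\nabla f^Th$ subject to $\nabla g_i^Th\ge0$, $i\in Z$. Its dual solutions form $U^*$, and it has a strictly complementary solution by the theorem of Goldman and Tucker [6].

Both defects are controlled by the quantity
$$G(r)=\frac{f[x(r)]-t^*}{r}-|M|.$$

(2.2) *For every $r>0$,*
$$\beta[u(r)]\le G(r)\le d-\alpha[x(r)].$$
*The function $G$ is bounded, the values $g_N[x(r)]$ and $u_M(r)$ stay away from zero, and the limit set lies in $\Omega$.*

**Proof:** For $u'\in U^*$ we have
$$f[x(r)]-t^*\ge\sum_{i\in M}u_i'g_i[x(r)]=r\sum_{i\in M}\frac{u'_i}{u_i(r)},$$
which is the first inequality. For any $x'$, (1.3) and convexity give

$$(2.3)\qquad \sum_{i=1}^m\frac{\nabla g_i[x(r)]^T[x'-x(r)]}{g_i[x(r)]}\le\frac{f(x')-f[x(r)]}{r}.$$

By concavity the $i$-th summand is at least $g_i(x')/g_i[x(r)]-1$. Let $x'\in X^*$. Each summand with $i\in Z$ is then at least $-1$, and the right side equals $-G(r)-|M|$. This gives the second inequality.

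Inserting $x^\circ$ and $u^\circ$ in (1.4) now yields
$$\sum_{i\in N}\frac{g_i(x^\circ)}{g_i[x(r)]}+\sum_{i\in M}\frac{u_i^\circ}{u_i(r)}\le m,$$
as well as $-|M|\le G(r)\le d+|N|$. The remaining claims follow by continuity. $\square$

Another consequence of (2.3) is the following.

(2.4) *If $x'$ is feasible and $f(x')\le t^*+Kr$, then $g_i(x')\le(m+K)\,g_i[x(r)]$ for all $i$.*

The average of $G$ is determined by the constraints in $D$.

(2.5) *As $r\to0$,*
$$\int_r^1G(\varrho)\,\frac{d\varrho}{\varrho}=-\sum_{j\in D}\ln g_j[x(r)]+O(1).$$

**Proof:** The quantity $\Lambda=(L[x(r),r]-t^*)/r$ is a minimum of affine functions of $1/r$, with continuous supergradient $f[x(r)]-t^*$. Its derivative with respect to $\ln(1/r)$ is therefore $G+|M|$. On the other hand,
$$\Lambda=G+|M|-\sum_i\ln g_i[x(r)].$$
By (2.2) and the boundedness of the trajectories, $\ln g_i[x(r)]$ is $O(1)$ for $i\in N$ and $\ln r+O(1)$ for $i\in M$. $\square$

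Smoothness enters through the next statement. Related square root estimates appear in [14].

(2.6) *Let the problem be of class $C^\tau$, $1<\tau\le2$. Then there is $c>0$ with $g_j[x(r)]\ge c\,r^{1/\tau}$ for $j\in D$ and small $r$. The limit set contains a point with $\beta\le d/\tau$.*

**Proof:** Put $x'=x^\circ+r^{1/\tau}h+Krh^\circ$. As $r\to0$, the errors of linearization at $x^\circ$ are $O(r)$, with a constant independent of $K$. For large fixed $K$ and small $r$, the point $x'$ is therefore feasible, $f(x')-t^*=O(r)$, and $g_j(x')$ has exact order $r^{1/\tau}$ for $j\in D$. Now (2.4) gives the first claim.

By (2.5), $\liminf G(r)\le d/\tau$. Apply (2.2) along a sequence that realizes this lower limit. $\square$

## 3. Examples

The following examples anticipate the theorems. Consider first

$$(3.1)\qquad \text{Minimize } x_2^2\quad\text{subject to}\quad x_1\ge0,\quad 1-x_1\ge0,\quad x_2\ge0.$$

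Here $X^*=[0,1]\times\{0\}$, $d=1$, and $\alpha=1/\min(x_1,1-x_1)-2$. Replace the objective by other convex $C^\infty$ functions that have the same optimality region and zero gradient on it. By (5.9) below, the resulting sets of accumulation points of $x_1(r)$ are exactly the points and closed subintervals of $[\frac13,\frac23]$.

To see how the unit of defect is shared, consider

$$(3.2)\qquad \text{Minimize } x_3\quad\text{subject to}\quad x_1\ge0,\quad1-x_1\ge0,\quad x_2\ge0,\quad x_3\ge0,\quad x_3-F(x)\ge0.$$

Let $F=|x_2|^p\varphi(x_1)^{1-p}$ near the optimality region, with $p>1$ and $\varphi$ positive and concave. Again $d=1$, and now $u_4+u_5=1$ on $U^*$ and $\beta=1/\min(u_4,u_5)-2$.

Eliminating $x_2$ and $x_3$ from (1.3) shows that, for small $r$, the coordinate $x_1(r)$ maximizes
$$\ln x_1+\ln(1-x_1)+(1-1/p)\ln\varphi(x_1),$$
and that $u_4(r)=1/(2+1/p)$. Thus $\beta=1/p$. For $\varphi=1+\delta-x_1$ and $\delta\to0$, the primal defect approaches $1-1/p$.

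The choice $F=x_2^2$ gives the dual limit $(\frac25,\frac35)$ of the counterexample in [9, (7.3)]. By (2.6), that example is extremal: no equivalent $C^2$ problem has a dual limit farther from the center.

Finally, the pair with $x_1=\frac38$ and $u_4=\frac37$ has $\alpha=\frac23$ and $\beta=\frac13$. By Theorem 1 it is the limit of a $C^2$ problem equivalent to (3.2). By Theorem 2 it is not the limit of any equivalent $C^\infty$ problem.

## 4. Perturbations of the Linearized Problem

In Sections 4 and 5 we assume $d\ge1$. The problems to be constructed have the form

$$(4.1)\qquad \tilde f=t^*+\ell_0+q_0,\qquad \tilde g_i=\ell_i-q_i\ \ (i\in M),\qquad \tilde g_j=\ell_j\ \ (j\in D),\qquad \tilde g_i=g_i\ \ (i\in N).$$

(4.2) *Let $q_0$ and $q_i$, $i\in M$, be nonnegative, convex, differentiable, and zero on $X^*$. Let $q_0$ be positive on $\{\ell_D\ge0\}\setminus X^*$ and strictly convex on $\{\ell_D>0\}$. Then (4.1) satisfies (1.2) and is equivalent to (1.1).*

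**Proof:** The gradients of the $q_i$ vanish on $X^*$. So the values and gradients are the required ones, and $x^\circ+\theta h^\circ$ is a Slater point for small $\theta>0$. For $u\in U^*$,
$$\tilde f-t^*=\sum_{i\in M}u_i\tilde g_i+Q,\qquad Q=q_0+\sum_{i\in M}u_iq_i.$$
Hence the optimality region is $X^*$. The barrier perturbations are strictly convex. $\square$

Write $\psi(t)=t-1-\ln t\ge0$. For $u\in U^*$ with $u_M>0$, the last identity puts the scaled barrier perturbation $B=(\tilde L-t^*)/r$ of (4.1) into the form

$$(4.3)\qquad B(x)=\sum_{i\in M}\Big(1+\ln\frac{u_i}{r}\Big)+\sum_{i\in M}\psi\Big(\frac{u_i\tilde g_i(x)}{r}\Big)+\frac{Q(x)}{r}-\sum_{j\in D}\ln\ell_j(x)-b(x).$$

At the minimizer, the argument of $\psi$ is $u_i/u_i(r)$.

We steer the dual trajectory through the ratios $q_i/r$. For a nonnegative vector $v=(v_0,v_M)$, define
$$u(v)=\operatorname*{argmax}_{u\in U^*}\sum_{i\in M}(\ln u_i+v_iu_i),\qquad s(v)=v_0+\sum_{i\in M}v_iu_i(v).$$
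Both depend continuously on $v$. A vector $u\in U^*$ with $u_M>0$ equals $u(v)$ if and only if there is $\zeta\in R^n$ with

$$(4.4)\qquad \nabla g_i^T\zeta=1/u_i+v_i,\qquad i\in M.$$

(4.5) *Let $u\in U^*$ and $u_M>0$. The set $\{v\ge0:u(v)=u\}$ is convex, $s$ is linear on it, and $s$ takes there every value in $[\beta(u),\infty)$. Moreover, $s(\theta v)\le\theta s(v)$ for all $v\ge0$ and $0\le\theta\le1$.*

**Proof:** Convexity and linearity follow from (4.4). Linear programming duality, applied to the definition of $\beta$, provides $\zeta$ with
$$\nabla g_i^T\zeta\ge1/u_i\quad(i\in M),\qquad \nabla f^T\zeta=\beta(u)+|M|.$$
Define $v_M$ by (4.4). Then $s(v)=v_0+\beta(u)$, and $v_0\ge0$ is free.

Adding the optimality inequalities for $u(v)$ and $u(\theta v)$ gives $\sum v_iu_i(\theta v)\le\sum v_iu_i(v)$. This implies the last claim. $\square$

We steer the primal trajectory with gauge functions. Let $E$ be the closed unit ball and $\Delta=1+\operatorname{diam}X^*$. For $\bar x\in X^*$ and $0<\varepsilon\le1$, put
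$$\gamma(x)=\min\{\mu\ge0:\ x-\bar x\in\mu\,(X^*+\varepsilon^2E-\bar x)\}.$$
This function is convex and jointly continuous in $(x,\bar x,\varepsilon)$. The definition gives the following properties.

(4.6)

* *(i) $\gamma$ has Lipschitz constant $\varepsilon^{-2}$, and $\gamma(x)\ge|x-\bar x|/\Delta$.*
* *(ii) $\gamma(x)\le1-\varepsilon^2/(3\Delta)$ if $\operatorname{dist}(x,X^*)\le\varepsilon^2/2$.*
* *(iii) $\gamma(x)\ge1+[\operatorname{dist}(x,X^*)-\varepsilon^2]/\Delta$ if $\operatorname{dist}(x,X^*)\ge\varepsilon^2$.*
* *(iv) $b(x)-b(\bar x)\le[\alpha(\bar x)+\varepsilon^2|\nabla b(\bar x)|]\,\gamma(x)$ if $g_N(x)>0$ and $g_N(\bar x)>0$.*

For (ii), extend the segment from $\bar x$ to $x$ by the factor $1+\varepsilon^2/(2\Delta)$. For (iv), bound the concave function $b$ by its tangent at $\bar x$.

We also need smooth versions. Mollify $\gamma$ with a symmetric kernel and an error of at most $\delta/2$, and add $\delta|x-\bar x|^2/(2\Delta^2)-\delta$. The result $\gamma_\delta$ is of class $C^\infty$, has a positive definite Hessian, and satisfies
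$$\gamma_\delta\ge\gamma-\delta\ \text{ on }R^n,\qquad \gamma_\delta\le\gamma\ \text{ on }X^*+E.$$

Finally, fix a convex $C^\infty$ function $\Theta$ that is zero for $t\le0$, positive for $t>0$, and equal to $t-\frac12$ for $t\ge1$. Then $\Theta_\delta(t)=\delta\,\Theta(t/\delta)$ lies between $t_+-\delta$ and $t_+=\max(t,0)$.

## 5. Limit Sets of SUMT Trajectories

Let $1\le\tau\le\infty$, and let $\Gamma\subseteq\Omega$ be a continuum containing a point with $\beta\le d/\tau$. We construct $C^\tau$ functions $q_i$ for which (4.1) has the limit set $\Gamma$.

The construction imitates (3.2) while $\varphi$, $p$ and the dual weights change very slowly as $r$ decreases. Prescribing different shapes at successive scales is also the idea of the counterexamples in [5] and [3]. The letter $C$ denotes constants that depend only on the given problem and on $\Gamma$.

**States.** Put
$$\tilde\Gamma=\{(\bar x,v):\ v\ge0,\ (\bar x,u(v))\in\Gamma,\ \alpha(\bar x)+s(v)\le d\}.$$
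This set is compact, since $u_M$ stays away from zero on $\Gamma$. By (4.5) it maps onto $\Gamma$ with convex fibers, so it is connected. Also by (4.5), it contains a point with $s(v)\le d/\tau$, which we call *"home"*.

A *"state"* is a triple $(\bar x,v,\varepsilon)$ with $(\bar x,v)\in\tilde\Gamma$ and $0<\varepsilon\le\frac12$. A state determines the gauge $\gamma$ and the quantities
$$v'_M=(1-\varepsilon)v_M,\qquad v_0'=(1-\varepsilon)v_0+\tfrac12d\varepsilon^{3/2},$$
$$u=u(v'),\qquad s=s(v'),\qquad \kappa=d-s,\qquad p=d/s.$$
By (4.5), $s\le(1-\varepsilon)s(v)+\frac12d\varepsilon^{3/2}$. Consequently

$$(5.1)\qquad s\ge\tfrac12\varepsilon^{3/2},\qquad \kappa\ge(1-\varepsilon)\alpha(\bar x)+\tfrac12\varepsilon,\qquad p>1,\qquad p\,v_i'\le C.$$

The last bound holds because $v_0'\le s$, $u_iv_i'\le s$, and $u_M$ stays away from zero. At home we have $p>\tau$ for small $\varepsilon$ if $\tau<\infty$, and $p=2\varepsilon^{-3/2}$ if $\tau=\infty$.

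**Schedules.** A *"schedule"* assigns to each time $\lambda\ge0$ a state and a smoothing parameter $0<\delta\le1$. It is piecewise constant, with finitely many changes in bounded time. We require that $\varepsilon(\lambda)$ be nonincreasing and that $\varepsilon(\lambda)^2\ge e^{-\lambda}/16$.

With $c_j=\nabla g_j^Th>0$, define
$$y(x)=\frac1d\sum_{j\in D}\frac{\ell_j(x)}{c_j},\qquad \rho(\lambda)=\exp\Big(-\int_0^\lambda p\Big),\qquad J_\lambda(x)=\Theta_\delta\big(e^\lambda y(x)-1+\gamma_\delta(x)\big),$$
and

$$(5.2)\qquad q_i(x)=\int_0^\infty v_i'\,p(p-1)\,\rho(\lambda)\,J_\lambda(x)\,d\lambda,\qquad i\in M\cup\{0\}.$$

All parameters under the integral are those of time $\lambda$. Each $J_\lambda$ is nonnegative and convex.

Now fix a time $\lambda$, use its state, and put $r=\rho(\lambda)$. Define
$$Y=e^\lambda y(x),\qquad \varphi=1-\gamma(x),\qquad H=Y^p\varphi^{1-p},\qquad W=\{x:\gamma(x)\le\tfrac12,\ \tfrac18\le Y\le4\}.$$
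Let $\zeta$ be the shortest solution of (4.4) for $u$ and $v'$, so that $|\zeta|\le C$. We shall compare the minimizer with the point
$$\hat x=\bar x+e^{-\lambda}h+r\zeta,$$
and the minimum of $B$ with the number
$$V=\sum_{i\in M}\Big(1+\ln\frac{u_i}r\Big)+s+d\lambda-\sum_{j\in D}\ln c_j-b(\bar x).$$

(5.3) *For each integer $k\ge1$ there are $T_k,\delta_k>0$, independent of the schedule, with the following property. Suppose that*

* *$\varepsilon(\lambda)\ge2^{-k-1}$, $\lambda\ge T_k$, $e^{-\lambda}\le\delta_k$, and $e^\lambda\rho(\lambda)\le\delta_k$;*
* *throughout $[\lambda-T_k,\lambda+T_k]$ the state is within $\delta_k$ of the state at $\lambda$, and $\delta\le\delta_k$.*

*Then $Q/r\ge sH-\varepsilon^3$ on $W$. Moreover, $\hat x$ is strictly feasible for (4.1), lies in $W$, and satisfies $B(\hat x)\le V+\varepsilon^3$.*

**Proof:** Write the variable of integration in (5.2) as $\lambda+\theta$, and divide by $r$. If the parameters are frozen at time $\lambda$, the smoothing is omitted, and $\theta$ runs over the whole line, the integral becomes
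$$v_i'\int_{-\infty}^\infty p(p-1)e^{-p\theta}(e^\theta Y-\varphi)_+\,d\theta=v_i'H .$$

The states with $\varepsilon\ge2^{-k-2}$ form a compact set. On it $v'$, $u$, $p$, $\gamma$ vary continuously, and $p$ stays away from 1. For $x\in W$, the frozen integrand vanishes for $\theta<-3$, and its integral over $\theta>T$ is uniformly small for large $T$.

For fixed $T$, the true and the frozen integrals over $|\theta|\le T$ differ by an amount that tends to zero with $\delta_k$, uniformly on $W$. The rest of the true integral is nonnegative. Since $v_0'+\sum u_iv'_i=s$, this gives the lower bound on $Q/r$.

Next, $|\hat x-\bar x|\le Ce^{-\lambda}$ and
$$e^\lambda\ell_j(\hat x)=c_j+O(e^\lambda r),\qquad j\in D.$$
As $\delta_k\to0$, the values of $Y$, $\varphi$, $H$ at $\hat x$ therefore tend to 1. In particular $\hat x\in W$, $Y\le2$, and $\operatorname{dist}(\hat x,X^*)\le\varepsilon^2/2$. We bound the two tails of the true integral at $\hat x$.

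For $\theta<-T$ we have $\varepsilon(\lambda+\theta)\ge\varepsilon(\lambda)$. By (4.6.ii), $J_{\lambda+\theta}(\hat x)=0$ as soon as $2e^{-T}\le\varepsilon(\lambda)^2/(3\Delta)$.

For $\theta>T$, the gauge of time $\lambda+\theta$ is at most 1 at $\bar x$. By (4.6.i),
$$J_{\lambda+\theta}(\hat x)\le2e^\theta+Ce^{-\lambda}\varepsilon(\lambda+\theta)^{-2}\le Ce^\theta .$$
Since $pv_i'\le C$, this tail is at most
$$C\int_T^\infty[p(\lambda+\theta)-1]\exp\Big(-\int_\lambda^{\lambda+\theta}(p-1)\Big)d\theta\ \le\ C\exp\Big(-\int_\lambda^{\lambda+T}(p-1)\Big),$$
which is uniformly small for large $T$.

By choosing first $T_k$ and then $\delta_k$, we thus make $q_i(\hat x)/r$ as close to $v_i'$ as we wish. By (2.1) and (4.4),
$$\tilde g_i(\hat x)/r=1/u_i+v_i'-q_i(\hat x)/r,\qquad i\in M.$$
Hence $\hat x$ is strictly feasible, and by (4.3) the value $B(\hat x)$ is as close to $V$ as we wish. $\square$

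(5.4) *Suppose that the functions (5.2) satisfy the hypotheses of (4.2). If the conclusions of (5.3) hold at time $\lambda$ and $\varepsilon$ is sufficiently small, then the trajectories of (4.1) satisfy*
$$|x(r)-\bar x|+|u_M(r)-u_M|\le C\varepsilon,\qquad r=\rho(\lambda).$$

**Proof:** Let $x\in W$ be strictly feasible. The inequality of the arithmetic and geometric means gives
$$\sum_{j\in D}\ln\ell_j\le\sum_{j\in D}\ln c_j-d\lambda+d\ln Y.$$
Since $sp=d$,
$$d\ln Y=s\ln H+\kappa\ln\varphi,\qquad\text{and}\qquad-\ln\varphi\ge\gamma+\tfrac12\gamma^2.$$
By (4.6.iv) and (5.1), $b(x)-b(\bar x)\le\kappa(1+C\varepsilon)\gamma$. Inserting these relations in (4.3), we obtain

$$(5.5)\qquad B(x)\ge V-\varepsilon^3+\sum_{i\in M}\psi\Big(\frac{u_i\tilde g_i}r\Big)+s\,\psi(H)+\kappa\big(\tfrac12\gamma^2-C\varepsilon\gamma\big).$$

The convex set $\{B\le V+\varepsilon^3\}$ contains $\hat x$ and $x(r)$. At its points in $W$, (5.5) and (5.1) imply

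$$(5.6)\qquad \gamma\le C\varepsilon,\qquad \psi(H)\le C\varepsilon^{1/2},\qquad \psi(u_i\tilde g_i/r)\le C\varepsilon^2 .$$

For small $\varepsilon$ this forces $\gamma<\frac12$ and $\frac12<H<2$. Then $Y=H^{1/p}\varphi^{1-1/p}$ lies between $\frac14$ and 2.

So the convex set meets $W$ but not the boundary of $W$, and it must lie in $W$. Thus (5.6) holds at $x(r)$. The claim follows from (4.6.i) and $\tilde g_i[x(r)]=r/u_i(r)$. $\square$

We can now prove the first theorem.

(5.7) **Theorem 1:** *Let (1.1) be a problem of class $C^\tau$ with $d\ge1$, and let $1\le\tau\le2$. A set $\Gamma$ is the limit set of an equivalent problem of class $C^\tau$ if and only if*

* *(i) $\Gamma$ is a continuum contained in $\Omega$, and*
* *(ii) $\Gamma$ contains a point with $\beta\le d/\tau$.*

*The two conditions remain sufficient for $2<\tau\le\infty$.*

**Proof:** Necessity is (2.2) and (2.6). For $\tau=1$, condition (ii) follows from (i).

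For sufficiency we build a schedule in stages $k=1,2,\dots$. Stage $k$ has three parts.

1. With $\varepsilon=2^{-k}$, the pair $(\bar x,v)$ runs through a finite chain in $\tilde\Gamma$. The chain starts and ends at home and passes within $1/k$ of every point of $\tilde\Gamma$.
2. At home, $\varepsilon$ is lowered in finitely many steps to $2^{-k-1}$.
3. The schedule rests in this last state for a time still to be chosen.

In stage $k$, all steps and the smoothing parameter are taken smaller than $1/k$ and than $\delta_1,\dots,\delta_{k+1}$. Every state is held for longer than 2 and than $2T_1,\dots,2T_{k+1}$. Chains with such small steps exist because $\tilde\Gamma$ is compact and connected. The requirements on $\varepsilon(\lambda)$ are then met.

Everything except the lengths of the rests is now fixed. At each time in stage $k\ge2$, the window in (5.3) contains at most one change of state, so the second hypothesis of (5.3) holds. The function $e^\lambda\rho(\lambda)$ is decreasing, and it decays exponentially during a rest. Thus the first hypothesis holds as well if the preceding rest is long enough.

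*Smoothness.* Let $\tau_k=\tau$ if $\tau$ is finite, and $\tau_k=k$ otherwise. For large $k$ we have $p>\tau_k$ during the rests of stages $k-1$ and $k$.

During stage $k$, the $C^{\tau_k}$ norm of $J_\lambda$ on the ball $kE$ is at most $e^{\tau_k\lambda}$ times a constant depending on $k$. For integer orders this is the chain rule, and for other orders it follows by interpolation.

Let $\lambda_k$ be the starting time of stage $k$. Its contribution to (5.2) is a $C^\infty$ function whose $C^{\tau_k}$ norm on $kE$ is at most
$$A_k\,\rho(\lambda_k)\,e^{\tau_k\lambda_k}.$$
The constant $A_k$ does not depend on the lengths of the rests, because parts 1 and 2 have a fixed duration and $\rho(\lambda)e^{\tau_k\lambda}$ decays exponentially during part 3. By prolonging the rest of stage $k-1$ we make this bound smaller than $2^{-k}$. With the rests chosen successively in this way, the $q_i$ are of class $C^\tau$.

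*The hypotheses of (4.2).* On $X^*$ we have $y=0$ and $\gamma_\delta<1$, so all $q_i$ vanish there. On a compact segment in $\{y>0\}$, the function $J_\lambda$ is positive and strictly convex for large $\lambda$. If $y(x)=0$ and $x\notin X^*$, then $J_\lambda(x)>0$ for large $\lambda$ by (4.6.iii). Since $v_0'>0$, the function $q_0$ has the required properties.

*The limit set.* As $\lambda$ increases to infinity, $r=\rho(\lambda)$ decreases continuously to zero. The components $u_i(r)$ with $i\notin M$ tend to zero, and $u(v')-u(v)\to0$ uniformly as $\varepsilon\to0$. By (5.4), the distance between $[x(r),u(r)]$ and the scheduled point $(\bar x,u(v))$ tends to zero. The scheduled points lie in $\Gamma$ and accumulate at all of its points. $\square$

The construction uses the smoothness of the given problem only through $g_N$. We note two consequences.

(5.8) *Let (1.1) be of class $C^\infty$ with $d\ge1$. If $X^*$ has more than one point, some equivalent $C^\infty$ problem has a divergent primal trajectory. If $U^*$ has more than one point, some equivalent $C^\infty$ problem has a divergent dual trajectory.*

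**Proof:** The set $\Omega$ contains a short segment from a pair of analytic centers towards any other point of $X^*\times U^*$. Apply Theorem 1 with $\tau=\infty$. $\square$

(5.9) *Let the constraints be linear and $d\ge1$. Let the objective range over the convex $C^\infty$ functions that give equivalent problems. The resulting sets of accumulation points of $x(r)$ are exactly the continua in $\{x\in X^*:g_N(x)>0,\ \alpha(x)\le d\}$.*

**Proof:** Necessity follows from (2.2). For such a continuum $\Gamma_0$, take $\Gamma=\Gamma_0\times\{u^*\}$ and carry out the construction with $\Gamma_0\times\{0\}$ in place of $\tilde\Gamma$. Then $q_i=0$ for $i\in M$, so the constraints are unchanged. $\square$

## 6. Exponents of Infinitely Differentiable Problems

Let $A=\{0,\frac12,\frac14,\frac16,\dots\}$. We call a vector $a\in A^D$ *"admissible"* if, for each value $c$ among its components, there is a direction $h_c$ with

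$$(6.1)\qquad \nabla g_i^Th_c=0\ \ (i\in M),\qquad \nabla g_j^Th_c=0\ \ (a_j>c),\qquad \nabla g_j^Th_c>0\ \ (a_j\le c).$$

Let $S$ be the set of the sums $\sum_{j\in D}a_j$ over admissible vectors. Constant vectors are admissible by (2.1). All vectors in $A^D$ are admissible if the $\nabla g_j$, $j\in D$, are linearly independent modulo the span of the $\nabla g_i$, $i\in M$.

We need a normal form that is due to Schulz [13] in the case of finite type. We include a proof that allows directions of infinite order.

(6.2) *Let $q\ge0$ be convex and of class $C^\infty$, with $q(0)=0$. There are finitely many linear forms $\omega_\nu$ and even integers $p_\nu\ge2$ such that, for every $K$ and suitable positive constants,*
$$c\sum_\nu\omega_\nu(x)^{p_\nu}-C|x|^K\le q(x)\le C\sum_\nu\omega_\nu(x)^{p_\nu}+C|x|^K$$
*near the origin.*

**Proof:** The order of vanishing of $t\mapsto q(tz)$ at zero is even or infinite. By convexity, the vectors $z$ of order at least $p$ form a subspace. Choose a basis adapted to this chain of subspaces. Let $\omega_\nu$ be the coordinates that belong to the basis vectors $z_\nu$ of finite order $p_\nu$. The upper bound follows from convexity.

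Split $x=x'+x''$ into its parts of finite and infinite order. Then
$$q(x)\ge2q(x'/2)-q(-x''),\qquad q(-x'')=O(|x|^K).$$
It therefore suffices to prove the lower bound on the span of the $z_\nu$.

By the upper bound, the functions $t^{-1}q(\sum t^{1/p_\nu}\xi_\nu z_\nu)$ of $\xi$ remain locally bounded as $t\to0$. By Taylor's theorem they converge locally uniformly to a polynomial $P$. This polynomial is convex, nonnegative, and homogeneous under the dilations $\xi_\nu\mapsto t^{1/p_\nu}\xi_\nu$.

The zero set of $P$ is convex and algebraic and contains the origin, so it is a subspace. It is invariant under the dilations. If it were nontrivial, it would contain a nonzero combination of vectors $z_\nu$ with a common order $p$. That combination would have order greater than $p$, contrary to the choice of basis.

Hence $P$ is positive on the compact set $\sum\xi_\nu^{p_\nu}=1$. The uniform convergence on this set gives the lower bound. $\square$

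(6.3) *Let the problem be of class $C^\infty$. There are a sequence $r_k\to0$ and an admissible vector $a$ such that*
$$\frac{\ln g_j[x(r_k)]}{\ln r_k}\to a_j,\qquad j\in D.$$

**Proof:** Move the origin to $x^\circ$. In this proof write $q_0=f-t^*-\ell_0$ and $q_i=\ell_i-g_i$, $i\in Z$. These functions satisfy the hypotheses of (6.2). By (2.6), we may choose $r_k$ so that the limits $a_j$ exist and lie in $[0,\frac12]$. Put $x_k=x(r_k)$.

*Orders of linear forms.* After passing to a subsequence, there is an orthonormal basis $e_1,\dots,e_n$ with
$$x_k=\sum_\mu\xi_{k\mu}e_\mu,\qquad \xi_{k\mu}\ge0,\qquad \xi_{k,\mu+1}=o(\xi_{k\mu}),$$
where the last few coefficients may vanish identically. To obtain it, take $e_1$ as a limit of $x_k/|x_k|$, project onto the orthogonal complement, and repeat. We may also assume that
$$\ln\xi_{k\mu}/\ln r_k\to w_\mu,\qquad 0\le w_1\le\dots\le w_n\le\infty .$$

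For a nonzero linear form $\omega$, call the first $\mu$ with $\omega(e_\mu)\ne0$ its leading index, and put $w(\omega)=w_\mu$. If this number is finite, then $|\omega(x_k)|=r_k^{w(\omega)+o(1)}$.

We have
$$f-t^*=q_0+\sum_{i\in M}u_i^\circ(g_i+q_i),$$
and the left side is $O(r_k)$ at $x_k$. So $q_0$, $q_i$ and $\ell_i$, $i\in M$, are $O(r_k)$ there. In particular, $\ell_0$ and $\ell_i$, $i\in M$, vanish on every $e_\mu$ with $w_\mu<1$.

For $j\in D$, both $g_j(x_k)$ and $q_j(x_k)$ lie between 0 and $\ell_j(x_k)$. Hence $\ell_j$ is positive on its leading basis vector, and $w(\ell_j)\le a_j$. Put
$$m_j=w(\ell_j)\quad(j\in D),\qquad m_i=1\quad(i\in M\cup\{0\}).$$
Then $q_i(x_k)\le r_k^{m_i+o(1)}$ for all these indices.

Let $(\omega_\nu,p_\nu)$ be one of the pairs that (6.2) associates with $q_i$. We claim that

$$(6.4)\qquad p_\nu\,w(\omega_\nu)\ge m_i .$$

Assume $w(\omega_\nu)<\infty$, and let $\eta>0$. Convexity gives $q_i(x_k)\ge q_i(r_k^\eta x_k)$. Apply the lower bound of (6.2) at $r_k^\eta x_k$, with $K$ so large that the remainder is negligible. This yields $m_i\le p_\nu[w(\omega_\nu)+\eta]$. Let $\eta\to0$.

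*Lowering the exponents outside $A$.* For small $\eta>0$ and $0\le w\le1$, put
$$\sigma(w)=w\ \text{ if }w\in A\cup\{1\},\qquad \sigma(w)=(1-\eta)w\ \text{ otherwise.}$$
Choose $\eta$ so small that $\sigma$ preserves the order of the numbers $w_\mu<1$, and so that

$$(6.5)\qquad p_\nu\,\sigma[w(\omega_\nu)]\ge\sigma(m_i)\qquad\text{whenever }w(\omega_\nu)<1 .$$

This is clearly possible where (6.4) is strict. Suppose that equality holds in (6.4). If $w(\omega_\nu)\in A$, then (6.5) is immediate. If not, then $m_i\notin A\cup\{1\}$, because dividing an element of $A\cup\{1\}$ by an even integer gives an element of $A$. Both sides of (6.4) are then multiplied by $1-\eta$.

Choose small numbers $\varepsilon<\varepsilon_1<\dots<\varepsilon_n<2\varepsilon$, and put
$$x'=\sum_{w_\mu<1}r^{\sigma(w_\mu)+\varepsilon_\mu}e_\mu+rh^\circ .$$
The exponents in this sum increase strictly and lie between $\varepsilon$ and 1. By (6.5) and the upper bound of (6.2),
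$$q_i(x')=O\big(r^{\sigma(m_i)+2\varepsilon}\big).$$

For $i\in M$ it follows that $g_i(x')=r\nabla g_i^Th^\circ-o(r)>0$. Likewise $f(x')-t^*=O(r)$. For $j\in D$, with $\mu$ the leading index of $\ell_j$,
$$g_j(x')=[\ell_j(e_\mu)+o(1)]\,r^{\sigma(m_j)+\varepsilon_\mu}>0.$$
Also $g_N(x')>0$, since $x'\to0$. Thus $x'$ is feasible for small $r$, and (2.4) gives $a_j\le\sigma(m_j)+2\varepsilon$. Letting $\varepsilon\to0$, we find
$$a_j\le\sigma(m_j)\le m_j\le a_j .$$
Therefore $a_j=w(\ell_j)\in A$.

Finally, $h_c=\sum_{w_\mu\le c}\theta^\mu e_\mu$ satisfies (6.1) for small $\theta>0$. So $a$ is admissible. $\square$

## 7. Limits for Infinitely Differentiable Problems

(7.1) **Theorem 2:** *Let (1.1) be a problem of class $C^\infty$ with $d\ge1$.*

*(i) The limit set of every equivalent $C^\infty$ problem contains a pair $(\bar x,\bar u)$ such that*
$$\beta(\bar u)\le s\le d-\alpha(\bar x)\qquad\text{for some }s\in S.$$
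*In particular, this holds for the limit whenever both trajectories converge.*

*(ii) If $(\bar x,\bar u)\in\Omega$ and $\beta(\bar u)\le s<d-\alpha(\bar x)$ for some $s\in S$, then $(\bar x,\bar u)$ is the limit of the trajectories of an equivalent $C^\infty$ problem.*

**Proof:** (i) Equivalent problems have the same set $S$. By (6.3) and (2.5), the averages of $G$ over $[r_k,1]$ with respect to $d\varrho/\varrho$ converge to some $s\in S$. Hence $s$ lies between the lower and upper limits of $G$. Since $G$ is continuous, $G\to s$ along some sequence of parameters tending to zero. Apply (2.2) along a subsequence on which the trajectories converge.

(ii) Write $s=\sum a_j$ with $a$ admissible. Replace any zero components by one very small positive element of $A$. This preserves admissibility and both inequalities. We may thus assume that all $p_j=1/a_j$ are even integers.

Put $\kappa=d-s$ and $c_j=\nabla g_j^Th_{a_j}>0$. By (4.5), choose $v\ge0$ with $u(v)=\bar u$ and $s(v)=s$, and take $\zeta$ from (4.4). Since $\alpha(\bar x)<\kappa$, the concave quadratic
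$$\varphi(x)=1-\kappa^{-1}\nabla b(\bar x)^T(x-\bar x)-\eta|x-\bar x|^2$$
is positive on $X^*$ for small $\eta>0$. The function
$$F=\sum_{j\in D}a_j(\ell_j/c_j)^{p_j}\varphi^{1-p_j}$$
is convex on $\{\varphi>0\}$, because $t^p\varphi^{1-p}$ is jointly convex in $(t,\varphi)$ and nonincreasing in $\varphi$.

We extend $F$ by a standard cutoff argument (compare [15]). Let $0<\varphi_0<\min_{X^*}\varphi$. Let $\chi\ge0$ be smooth, equal to 0 below $\varphi_0/3$ and to 1 above $2\varphi_0/3$. Put
$$\tilde F=\chi(\varphi)F+K\,\Theta(\varphi_0-\varphi).$$
On the compact set $\{\varphi_0/3\le\varphi\le2\varphi_0/3\}$ the last term has a positive definite Hessian. For large $K$, the function $\tilde F$ is therefore convex on $R^n$. It is nonnegative, of class $C^\infty$, and equal to $F$ near $X^*$.

We also need a convex $C^\infty$ function $e\ge0$ that vanishes to infinite order on $X^*$ and has a positive definite Hessian elsewhere (compare [2]). A series of the functions $\Theta(\gamma_\delta-1)$, with $\varepsilon=\delta\to0$ and sufficiently small positive coefficients, has these properties by (4.6).

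Now use (4.1) with
$$q_0=(v_0/s)\tilde F+e,\qquad q_i=(v_i/s)\tilde F\quad(i\in M).$$
The hypotheses of (4.2) hold, and for $u=\bar u$ we have $Q=\tilde F+e$. Put $H_j=(\ell_j/c_j)^{p_j}\varphi^{1-p_j}/r$, so that
$$\ln\ell_j=\ln c_j+a_j\ln(rH_j)+(1-a_j)\ln\varphi .$$
Near $X^*$, formula (4.3) becomes
$$B=V_r+\sum_{i\in M}\psi\Big(\frac{\bar u_i\tilde g_i}r\Big)+\sum_{j\in D}a_j\psi(H_j)+\frac er+\big[b(\bar x)-b-\kappa\ln\varphi\big],$$
where $V_r$ does not depend on $x$. Since $b$ is concave and $\ln\varphi\le\varphi-1$, the bracket is at least $\kappa\eta|x-\bar x|^2$.

Consider the point
$$\hat x=\bar x+\sum_cr^ch_c+r\zeta,$$
where $c$ runs over the distinct values of the $a_j$. By (6.1), $H_j(\hat x)\to1$ as $r\to0$. Hence $q_i(\hat x)/r\to v_i$ and $\tilde g_i(\hat x)/r\to1/\bar u_i$ for $i\in M$. Also $e(\hat x)=o(r)$. Therefore $B(\hat x)-V_r\to0$.

The minimizer $x(r)$ is near $X^*$ for small $r$, and $B[x(r)]\le B(\hat x)$. All the nonnegative terms above thus tend to zero at $x(r)$. This proves $x(r)\to\bar x$ and $u(r)\to\bar u$. $\square$

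For $d=1$, the possible defects of $C^\infty$ limits are confined to the staircase formed by the rectangles
$$0\le\alpha\le1-s,\qquad 0\le\beta\le s,\qquad s\in\{0,\tfrac12,\tfrac14,\tfrac16,\dots\},$$
whereas $C^2$ limits are subject only to $\alpha+\beta\le1$ and $\beta\le\frac12$.

Two questions are not settled here. The first is the borderline case $\alpha=d-s$ of Theorem 2 with $s>0$; for $s=0$ that case is covered by Theorem 1. The second is the full classification of limit sets for $\tau>2$, where the sufficient conditions of Theorem 1 need not be necessary.
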